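# Horizon-Free Convergence Rates for the Exponential Policy Update with Exact Advantages

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiplying a policy by the exponential of its advantage function improves it monotonically, but the known worst-case convergence bounds for this update grow with the horizon. We remove the horizon and determine the rates that remain. We assume exact advantages, values normalized to $[0,1]$, and a coefficient in the exponent that is shared by all states.

With one universal coefficient, $K\ge 30$ updates come within $30I/K$ of the return of any policy whose trajectories have KL-divergence $I$ from those of the initial policy. This holds in general state and action spaces, and no schedule of coefficients improves the order $I/K$. If an optimal policy has divergence at most $I\ge1$ from every starting state, a geometric schedule attains error at most $3\exp(-\sqrt{K/I}/25)$. For large $I$ and $I\le K\le e^{I/32}$, no schedule improves this exponent by more than a constant factor. The first bound extends to simultaneous updates in cooperative games where each agent observes the state and the actions of its predecessors.

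## 1. Introduction

Policy search is increasingly used to refine an already competent policy on tasks with very long episodes. A language model makes one decision per token, and a discretized diffusion makes one per time step. The number of decisions in an episode can then be far larger than the amount of information needed to turn the initial policy into a good one. We ask which of these two quantities governs the number of policy updates.

Li, Clavette and He (2022) studied the closed-form update

$$
\pi_{k+1}(a|s)=\pi_k(a|s)\,\frac{e^{A_{\pi_k}(s,a)/C_k}}{\mathbb E_{a'\sim\pi_k}\big[e^{A_{\pi_k}(s,a')/C_k}\big]}. \tag{1}
$$

It applies to general stochastic policies, needs no state distribution, and never decreases the return. Their trust-region analysis sets $C_k=\gamma^2\max|A_{\pi_k}|/(1-\gamma)^3$, and they name this dependence on the discount factor as the first limitation of the rule. Monotonicity alone cannot determine the coefficient, since it holds for every $C_k>0$. The coefficient determines the speed of convergence.

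Update (1) is also the exact natural policy gradient method (Kakade, 2001). Normalize values to $[0,1]$ and write $H=1/(1-\gamma)$. For a constant coefficient $C$, the argument of Agarwal et al. (2021) gives

$$
J(\mu)-J(\pi_K)\le \frac{C\,I}{K}+\frac{H}{K}, \tag{2}
$$

where $I$ is the KL-divergence of the trajectories of a comparison policy $\mu$ from those of $\pi_0$. This bound favors $C\to0$, which is policy iteration, and it says nothing until $K$ exceeds $H$.

In this paper, we show that the term $H/K$ can be removed when $C$ is a large enough universal constant. The error is then $O(I/K)$, with no further dependence on the horizon, the states or the actions. The restriction on $C$ is needed. With a small constant coefficient, the error can stay above $1/8$ for a number of updates that is nearly exponential in $1/C$, even though $I\le1$.

We then determine what a decreasing coefficient can achieve. Suppose an optimal policy is within divergence $I\ge1$ from every state. A geometric schedule reaches accuracy $\varepsilon$ in $O(I\log^2(1/\varepsilon))$ updates. We prove that every schedule needs this many, provided $I$ is large and $\varepsilon$ is small but not doubly exponentially small in $I$. Thus the familiar linear rate of natural policy gradient does not survive when $I$ replaces the horizon.

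Our contributions, all for exact advantages and state-independent coefficients, are:

1. the horizon-free rate $O(I/K)$ for update (1) in general spaces, with a matching lower bound for all schedules;
2. the rate $\exp(-\Theta(\sqrt{K/I}))$ under a uniform divergence bound, optimal among all schedules in the range above;
3. a nearly exponential lower bound for small constant coefficients;
4. an extension of the first rate to simultaneous updates by agents who act in a fixed order.

## 2. Related Work

Schulman et al. (2015) bound the error of a surrogate objective by a KL penalty, and Li, Clavette and He (2022) derive (1) by maximizing a bound of this kind. Recent work reduces the horizon dependence of such one-step bounds (Li et al., 2025; Qi et al., 2026). We study the whole sequence of updates and use no surrogate bound.

The analysis behind (2) runs a multiplicative weights algorithm at each state (Even-Dar et al., 2009; Agarwal et al., 2021). Linear rates for growing or adaptive step sizes were proved by Bhandari and Russo (2021), Khodadadian et al. (2021), Xiao (2022) and Johnson et al. (2023). The last of these also shows that the rate $\gamma^k$ is optimal from an adversarial initial policy. Further analyses are given by Liu et al. (2024), Nanda and Chen (2026), and Barua and Khodadadian (2026). To our knowledge, all existing global bounds for (1) depend on the horizon or on instance quantities such as action gaps and distribution mismatch.

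The closest results concern continuous time. The natural policy gradient flow converges at rate $1/t$ (Müller and Montúfar, 2024), and at time $t$ it solves the KL-regularized problem with temperature $1/t$ (Müller and Çaycı, 2024). Our results describe how discretizing this flow affects arbitrarily long episodes. Horizon-free sample complexity (Jiang and Agarwal, 2018; Zhang et al., 2022) is a separate question.

Our upper bounds use three ideas from online learning. These are the relative entropy potential (Freund and Schapire, 1999), its unnormalized form with one weight per action (Bubeck et al., 2017; Chen et al., 2021), and the use of curvature to obtain constant regret (Kivinen and Warmuth, 1999). Here the weights and the curvature appear only in the analysis, and monotonic improvement is what makes the weighted potential telescope.

## 3. Preliminaries

### 3.1 Markov Decision Process

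An episodic Markov decision process (MDP) is a tuple $(\mathcal S,\mathcal A,P,r,\rho_0)$. The spaces are standard Borel, the reward $r$ is nonnegative, and $\rho_0$ is the initial distribution. The measure $P(\cdot|s,a)$ has mass at most one, and the missing mass is the probability that the episode ends.

We write $V_\pi$ and $Q_\pi$ for expected total rewards, $A_\pi=Q_\pi-V_\pi$, and $J(\pi)=\mathbb E_{\rho_0}V_\pi$. Throughout, we assume:

- **(A1)** Under every policy and from every state, the episode ends almost surely.
- **(A2)** Every policy satisfies $0\le Q_\pi\le1$.

No bound on the episode length is assumed. A discounted MDP with rewards in $[0,1]$ takes this form when its kernel is multiplied by $\gamma$ and its reward by $1-\gamma$.

Fix a stationary initial policy $\pi_0$. For a policy $\mu$, possibly history-dependent, let $\mu_h$ be its action distribution at step $h$. Define

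$$
I_\mu(s)=\mathbb E_\mu\Big[\sum_h D_{\mathrm{KL}}\big(\mu_h\,\Vert\,\pi_0(\cdot|s_h)\big)\,\Big|\,s_0=s\Big],\qquad I_\mu(\rho_0)=\mathbb E_{\rho_0}I_\mu .
$$

By the chain rule, $I_\mu(s)$ is the KL-divergence between the two trajectory distributions started at $s$.

### 3.2 Cooperative Game with Ordered Actions

In a cooperative game, $N$ agents share the reward and choose the joint action $a=(a^1,\dots,a^N)$. We say that actions are *ordered* if agent $i$ observes $s$ and $a^{<i}$, so that $\pi(a|s)=\prod_i\pi^i(a^i|s,a^{<i})$. The advantage of agent $i$ is

$$
A^i_\pi(s,a^{\le i})=\mathbb E_\pi[Q_\pi\mid s,a^{\le i}]-\mathbb E_\pi[Q_\pi\mid s,a^{<i}].
$$

### 3.3 Exponential Update

Let $\pi_k$ be generated by (1), with value functions $V_k$ and $Q_k$. Each $C_k$ is a positive number shared by all states. A *schedule* is a sequence of coefficients fixed in advance. We write

$$
\eta_k=1/C_k,\qquad t_k=\eta_0+\dots+\eta_{k-1}.
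$$

For all coefficients, $V_k\le V_{k+1}$ at every state (Lemma A.2).

## 4. Horizon-Free Rates for the Exponential Update

Our first result compares the iterates with an arbitrary policy, which need not be optimal.

**Theorem 4.1.** *Suppose that $C_k\ge2e$ for all $k<K$ and that $t_K>e$. For every policy $\mu$ and every state $s$,*

$$
V_\mu(s)-V_K(s)\le\frac{e}{t_K-e}\,I_\mu(s).
$$

*In particular, if $C_k=2e$ and $K\ge30$, then $J(\mu)-J(\pi_K)\le30\,I_\mu(\rho_0)/K$.*

*Proof.* See Appendix A. Each finite step incurs a discretization error at each state. The proof of (2) bounds the total error at a state by one and then adds over $H$ states. We instead measure values through a concave function whose curvature cancels the error where it arises. ∎

When the divergence is bounded from every state, decreasing the coefficient gives a much faster rate.

**Theorem 4.2.** *Let $K\ge I\ge1$. Suppose that a stationary policy $\mu$ is optimal from every state and satisfies $\sup_s I_\mu(s)\le I$. Then the schedule*

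$$
C_k=24\sqrt{K/I}\,\Big(1+\frac1{24\sqrt{IK}}\Big)^{-k}
$$

*gives*

$$
\sup_s\big[V_\mu(s)-V_K(s)\big]\le3\exp\Big(-\frac1{25}\sqrt{K/I}\Big).
$$

*Proof.* See Appendix B. The curvature must now grow with the step size, and this inflates the potential. The schedule keeps the total inflation bounded. ∎

Neither rate can be improved by another schedule.

**Theorem 4.3.** *There are absolute constants $c,I_0>0$ with the following property. Fix $K$ and any schedule. In each case below, there are a finite MDP with two actions and deterministic transitions, an initial policy of full support, and a policy $\mu$ optimal from every state that satisfy the stated bounds.*

*(i) If $I_0\le I\le K\le e^{I/32}$, then*

$$
\sup_sI_\mu(s)\le I\quad\text{and}\quad J(\mu)-J(\pi_K)\ge\exp\big(-c\sqrt{K/I}\big).
$$

*(ii) If $K\ge I_0$ and $0<I\le K$, then*

$$
I_\mu(\rho_0)\le I\quad\text{and}\quad J(\mu)-J(\pi_K)\ge e^{-c}I/K.
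$$

*Proof.* See Appendix C. The MDP is a chain with many exits that $\pi_0$ almost never takes, so they add almost nothing to $I_\mu$. The update first moves toward each exit and later moves away from it. Each such excursion leaves a discretization error, and the accumulated error is used to activate further exits. ∎

Theorems 4.2 and 4.3(i) show that the best schedule needs $\Theta(I\log^2(1/\varepsilon))$ updates in the worst case. This holds for all large $I$ and all sufficiently small $\varepsilon$ with $\log(1/\varepsilon)\le e^{I/100}$.

The same construction shows that Theorem 4.1 needs a lower bound on the coefficient.

**Theorem 4.4.** *There are absolute constants $c',C_*>0$ such that, for every constant coefficient $C\le C_*$, some instance of the kind in Theorem 4.3 has $\sup_sI_\mu(s)\le1$ and*

$$
J(\mu)-J(\pi_k)\ge\frac18\qquad\text{for all }k\le\exp\Big(\frac{c'}{C\log(1/C)}\Big).
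$$

*Proof.* See Appendix C. ∎

Remark C.3 transfers these lower bounds to discounted MDPs. It also extends Theorem 4.3(i), in the supremum norm, to coefficients chosen adaptively.

Because Theorem 4.1 does not count decisions, splitting one decision among many agents leaves it unchanged.

**Corollary 4.5.** *In a cooperative game with ordered actions satisfying (A1) and (A2), let all agents apply (1) simultaneously. Each agent uses its own advantage $A^i_{\pi_k}$ and the common coefficient $C_k$. Then the joint policy improves monotonically, and Theorem 4.1 holds for every joint comparison policy, with constants independent of $N$.*

*Proof.* Following Bertsekas (2019), form an MDP with states $(s,a^{<i})$ in which agent $i$ acts. The first $N-1$ moves of each stage append an action and give no reward. The last move applies the original reward and transition. This MDP satisfies (A1) and (A2), and its advantage function is $A^i_\pi$. The simultaneous update is therefore (1) in this MDP. By the chain rule, $I_\mu(s)$ is unchanged. ∎

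## 5. Connections with Prior Work

### 5.1 Policy Iteration and Other Improvement Methods

Bound (2) suggests moving toward policy iteration by taking $C$ small. Theorem 4.4 shows that this can be very slow when the horizon is much larger than $I$. In fact, no method based on statewise improvement beats Theorem 4.1 by more than a logarithm. The example below is a variant of the chain of Johnson et al. (2023).

**Proposition 5.1.** *Let $K\ge1$ and $0<I\le(K+1)\log(4K)$. There are a two-action MDP, an initial policy and an optimal $\mu$ with $I_\mu(\rho_0)\le I$ for which the following holds. Every sequence of stationary policies with $\mathbb E_{a\sim\pi_{k+1}}A_{\pi_k}(s,a)\ge0$ for all $s$ and $k$ satisfies*

$$
J(\mu)-J(\pi_K)\ge\frac{3I}{8(K+1)\log(4K)}.
$$

*Proof.* Take states $1,\dots,K+1$. At state $i$, exiting ends the episode with reward $1-g_i$, where $g_i=1-(i-1)/(2K)$. Continuing leads to state $i-1$, or ends the episode with reward one if $i=1$. Let $\pi_0$ continue with probability $p=1/(4K)$.

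If state $i-1$ continues with probability at most $p$, its error is at least $(1-p)g_{i-1}>g_i$. Exiting is then strictly better at state $i$, so an improving step cannot raise the probability of continuing there. By induction, $\pi_k$ continues with probability at most $p$ at all states $i>k$.

The error of $\pi_K$ at state $K+1$ is thus at least $3/8$, while $I_\mu(K+1)=(K+1)\log(4K)$. Start there with probability $I/I_\mu(K+1)$. Otherwise, start in a state that ends the episode without reward and at which $\mu=\pi_0$. ∎

### 5.2 KL-Regularized Control

Soft policy methods (Haarnoja et al., 2018; Cen et al., 2022) optimize objectives of the form $V_\mu-\tau I_\mu$. Theorem 4.1 can be written as

$$
V_K\ge\sup_\mu\,\big[V_\mu-\tau I_\mu\big],\qquad \tau=\frac{e}{t_K-e}.
$$

The unregularized update therefore dominates the regularized optimum at every state, although it never evaluates a soft value function. The continuous flow corresponds to $\tau=1/t_K$. For $C_k\ge2e$, discretization costs at most a factor approaching $e$ in the temperature, however long the episode is.

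### 5.3 Best-of-$n$ Sampling and Fine Time Discretization

Suppose that transitions and termination are deterministic. The best of $n$ independent trajectories of $\pi_0$ has density at most $n$ relative to a single trajectory. It is therefore generated by a history-dependent policy with $I_\mu\le\log n$. With $C=2e$, any $K\ge30$ updates match its return to within $30(\log n)/K$, for every sequence length.

Next, consider a diffusion on a unit time interval, with step $\Delta$ and terminal reward in $[0,1]$. Let the action be the next increment, which under $\pi_0$ is Gaussian with covariance $\Delta\,\mathrm{Id}$. A comparison policy that adds a drift of norm at most $L$ has $I_\mu\le L^2/2$. Theorem 4.1 gives error at most $15L^2/K$, uniformly in $\Delta$, although the horizon is $1/\Delta$.

## 6. Limitations and Discussions

### 6.1 Dependence on the Initial Policy

Theorem 4.1 improves on (2) when $I$ is small compared with $H$. If $\pi_0$ is uniform and $\mu$ is deterministic in a discounted MDP, then $I=H\log|\mathcal A|$ and there is no gain. Theorem 4.2 needs an optimal policy of finite divergence, and its schedule uses $I$ and $K$. For continuous actions, Theorem 4.1 will often be the only one that applies.

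### 6.2 Function Approximation and Partial Observability

The proofs use exact advantages and an exact update at every state. In particular, they use the monotonicity of each $Q_k(s,a)$, which approximation can destroy. Corollary 4.5 does not cover agents who act independently on private observations.

### 6.3 Scope of the Lower Bounds

Theorems 4.3 and 4.4 concern update (1). They do not rule out faster convergence with state-dependent coefficients or regularized critics. Their hard instances have horizons that grow with the number of updates, so they are consistent with the known $\gamma^k$ rates. We have not determined the best rate in the setting of Theorem 4.2 when $K>e^{I/32}$.

## 7. Conclusion

With exact advantages and values in $[0,1]$, the exponential update converges at rate $O(I/K)$ using a coefficient that does not depend on the horizon. A uniform divergence bound on an optimal policy allows the faster rate $\exp(-\Omega(\sqrt{K/I}))$. Both rates are optimal among schedules in the ranges of Theorem 4.3. For long tasks, the worst-case analysis therefore calls for a constant coefficient on the order of the range of the values, or one that is lowered slowly.

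## Appendix A. Proof of the Bound for Large Coefficients

We first prove a one-step inequality for a weighted relative entropy. Summing it gives an inequality at each state with no additive error. We then turn that inequality into a regularized Bellman inequality.

**Definition A.1 (Notations).** Fix a state and omit it from the notation. Define

$$
\widehat V_k=\frac1{\eta_k}\log\mathbb E_{\pi_k}e^{\eta_kQ_k},\qquad b_k=\mathbb E_{\pi_{k+1}}Q_k-V_k .
$$

Let $p_k=d\pi_k/d\pi_0$. It is bounded above and away from zero, and $p_{k+1}=p_ke^{\eta_k(Q_k-\widehat V_k)}$.

For an action distribution $\nu$ with $D_{\mathrm{KL}}(\nu\Vert\pi_0)<\infty$ and density $m=d\nu/d\pi_0$, put

$$
\delta_k=m\log\frac m{p_k}-m+p_k\ge0,\qquad\text{so that}\qquad\int\delta_k\,d\pi_0=D_{\mathrm{KL}}(\nu\Vert\pi_k).
$$

We write $Pv(s,a)=\int v\,dP(\cdot|s,a)$. The divided difference of a smooth function $f$ is

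$$
f[x,y]=\int_0^1f'\big(y+z(x-y)\big)\,dz .
$$

**Lemma A.2.** *For all coefficients,*

$$
V_k\le\widehat V_k\le V_k+b_k\le V_{k+1}\qquad\text{and}\qquad Q_k\le Q_{k+1}.
$$

*In particular, $\widehat V_k$ is nondecreasing in $k$.*

*Proof.* The first inequality is Jensen's. The second follows from

$$
0\le D_{\mathrm{KL}}(\pi_{k+1}\Vert\pi_k)=\eta_k\big(V_k+b_k-\widehat V_k\big).
$$

Hence $V_k\le\mathbb E_{\pi_{k+1}}[r+PV_k]$ at every state. Iterating this and using (A1) gives $V_k\le V_{k+1}$. Then $Q_k\le Q_{k+1}$, and $V_k+b_k=\mathbb E_{\pi_{k+1}}Q_k\le V_{k+1}$. ∎

**Lemma A.3.** *Let $f$ be twice continuously differentiable on $[0,1]$, with $f''\le-\kappa\le0$ and $f'(V_k)\ge0$. Put $w_k(a)=f[Q_k(a),\widehat V_k]$. Then*

$$
\int w_k(\delta_k-\delta_{k+1})\,d\pi_0\ \ge\ \eta_k\big[\mathbb E_\nu f(Q_k)-f(V_k)\big]+\Big(\frac\kappa2-\eta_kf'(V_k)\Big)b_k .
$$

*Proof.* We have $\delta_k-\delta_{k+1}=\eta_k m\,(Q_k-\widehat V_k)+p_k-p_{k+1}$. The left side therefore equals

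$$
\eta_k\big[\mathbb E_\nu f(Q_k)-f(\widehat V_k)\big]+\mathbb E_{\pi_k}w_k-\mathbb E_{\pi_{k+1}}w_k .
$$

The quantity $w_k+\kappa Q_k/2$ is a nonincreasing function of $Q_k$, and $p_{k+1}/p_k$ is an increasing one. Their covariance under $\pi_k$ is thus nonpositive, which says

$$
\mathbb E_{\pi_k}w_k-\mathbb E_{\pi_{k+1}}w_k\ge\frac\kappa2\,b_k .
$$

Finally, concavity and Lemma A.2 give

$$
f(\widehat V_k)-f(V_k)\le f'(V_k)(\widehat V_k-V_k)\le f'(V_k)\,b_k .\qquad∎
$$

**Proof of Theorem 4.1.** The proof has three parts.

**i) An inequality at each state.** Take $f(x)=-e^{-x}$. On $[0,1]$ we have $0<f'\le1$ and $f''\le-1/e$. Since $\eta_k\le1/(2e)$, the last term in Lemma A.3 is nonnegative.

The weights satisfy $0\le w_k\le1$. They are nonincreasing in $k$, because $f$ is concave and both $Q_k(a)$ and $\widehat V_k$ are nondecreasing. Since $\delta_k\ge0$, summation by parts gives

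$$
\sum_{k<K}w_k(\delta_k-\delta_{k+1})\le w_0\delta_0\le\delta_0 .
$$

Define

$$
G(s)=\sum_{k<K}\eta_ke^{-V_k(s)},\qquad G(s,a)=\sum_{k<K}\eta_ke^{-Q_k(s,a)} .
$$

Both lie in $[t_K/e,\,t_K]$. Summing Lemma A.3 yields

$$
G(s)-\mathbb E_\nu G(s,a)\le D_{\mathrm{KL}}(\nu\Vert\pi_0).
$$

For bounded $X$, the Gibbs variational formula states that $\log\mathbb E_{\pi_0}e^X=\sup_\nu[\mathbb E_\nu X-D_{\mathrm{KL}}(\nu\Vert\pi_0)]$. As $\nu$ was arbitrary,

$$
\mathbb E_{\pi_0}e^{-G(s,a)}\le e^{-G(s)}. \tag{3}
$$

**ii) A change of variables.** Let $q=t_K/e-1>0$ and $\psi(y)=(-\log y)^{-q}$. This function is increasing, and

$$
\psi''(y)=q\,y^{-2}(-\log y)^{-q-2}\,(q+1+\log y).
$$

So $\psi$ is concave on $(0,e^{-t_K/e}]$, which contains all values of $e^{-G}$. Jensen's inequality and (3) give

$$
\mathbb E_{\pi_0}G(s,a)^{-q}\le G(s)^{-q}.
$$

Put $W=-\log(G/t_K)\in[0,1]$, both for states and for state-action pairs. The last inequality reads $\mathbb E_{\pi_0}e^{qW(s,a)}\le e^{qW(s)}$. By the Gibbs formula, every $\nu$ satisfies

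$$
W(s)\ge\mathbb E_\nu W(s,a)-\frac1qD_{\mathrm{KL}}\big(\nu\Vert\pi_0(\cdot|s)\big). \tag{4}
$$

**iii) Summation along a trajectory.** The map

$$
(x_0,\dots,x_{K-1})\mapsto-\log\sum_{k<K}\frac{\eta_k}{t_K}e^{-x_k}
$$

is concave, vanishes at zero, and commutes with adding a constant to all coordinates. Since $Q_k=r+PV_k$, Jensen's inequality gives $W(s,a)\ge r(s,a)+PW(s,a)$. Here termination contributes the zero vector.

Combine this with (4), and take $\nu=\mu_h$ at step $h$ of a trajectory of $\mu$. We may assume $I_\mu(s)<\infty$. Iterating, and using $W\ge0$ and monotone convergence, we obtain

$$
W(s)\ge V_\mu(s)-I_\mu(s)/q .
$$

Lemma A.2 gives $W(s)\le V_K(s)$, and $1/q=e/(t_K-e)$. For $C_k=2e$, this factor equals $2e^2/(K-2e^2)$, which is at most $30/K$ when $K\ge30$. ∎

## Appendix B. Proof of the Rate for the Geometric Schedule

We apply Lemma A.3 to a quadratic function of the optimality gap. The weights can now increase from one update to the next, and we bound the cost of this increase.

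**Proof of Theorem 4.2.** Put

$$
\alpha=\frac1{24\sqrt{IK}},\qquad\theta=3\alpha I,\qquad\lambda=1-6\alpha\theta .
$$

Then $\eta_0=\alpha I\le1/24$, $\eta_{k+1}=(1+\alpha)\eta_k$, and $\eta_k=\eta_0+\alpha t_k$. Also,

$$
\alpha\le\theta\le\frac18,\qquad\lambda^K\ge1-6\alpha\theta K=\frac{31}{32}.
$$

Define the gaps

$$
u_k(s)=V_\mu(s)-V_k(s),\qquad u_k(s,a)=V_\mu(s)-Q_k(s,a),\qquad\widehat u_k(s)=V_\mu(s)-\widehat V_k(s).
$$

By optimality of $\mu$ and Lemma A.2, they lie in $[0,1]$ and are nonincreasing in $k$. Moreover, $\widehat u_k(s)\le u_k(s)$. For $\mu(\cdot|s)$-almost every action we have $Q_\mu(s,a)=V_\mu(s)$, and hence

$$
u_k(s,a)=Pu_k(s,a), \tag{5}
$$

where $P$ acts on the state gap. Let $E_k=\sup_su_k(s)$. We prove by induction that

$$
\eta_kE_k\le\theta\qquad(0\le k\le K). \tag{6}
$$

This holds for $k=0$. Assume it holds up to some $k<K$.

**i) One update.** Fix $s$ and take $\nu=\mu(\cdot|s)$. Let $\phi_k(u)=u+2\eta_ku^2$. Apply Lemma A.3 with $f(x)=-\phi_k(V_\mu(s)-x)$ and $\kappa=4\eta_k$. The weights are

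$$
w_k(a)=1+2\eta_k\big(u_k(s,a)+\widehat u_k(s)\big)\ge1,
$$

and $1\le f'(V_k)\le1+4\theta\le3/2$. Writing $\mathcal L_k(s)=\int w_k\delta_k\,d\pi_0$, we get

$$
\int w_k\delta_{k+1}\,d\pi_0+\frac{\eta_kb_k}2\le\mathcal L_k(s)-\eta_k\Big[\phi_k(u_k(s))-\mathbb E_\nu\phi_k(u_k(s,a))\Big]. \tag{7}
$$

**ii) Changing the weights.** Let $y(a)=\eta_k(u_k(s,a)-\widehat u_k(s))$, so that $p_{k+1}=p_ke^{-y}$. Monotonicity of the gaps and (6) give

$$
w_{k+1}-w_k\le2\alpha\eta_k\big(u_k(s,a)+\widehat u_k(s)\big)\le2\alpha(y+2\theta).
$$

Almost everywhere on $\{m>0\}$, equations (5) and (6) imply $y\le\theta$. On $\{m=0\}$ we have $\delta_{k+1}=p_{k+1}$, and there we use $y\le\theta+y_+^2/(4\theta)$. Furthermore,

$$
\eta_kb_k=\mathbb E_{\pi_k}y-\mathbb E_{\pi_{k+1}}y=\mathbb E_{\pi_{k+1}}\big[y(e^y-1)\big]\ge\mathbb E_{\pi_{k+1}}y_+^2 .
$$

Consequently,

$$
\int(w_{k+1}-w_k)\delta_{k+1}\,d\pi_0\le6\alpha\theta\int\delta_{k+1}\,d\pi_0+\frac\alpha{2\theta}\eta_kb_k\le6\alpha\theta\,\mathcal L_{k+1}(s)+\frac{\eta_kb_k}2 .
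$$

Combining this with (7) gives

$$
\lambda\mathcal L_{k+1}(s)\le\mathcal L_k(s)-\eta_k\Big[\phi_k(u_k(s))-\mathbb E_\nu\phi_k(u_k(s,a))\Big]. \tag{8}
$$

**iii) Summation along a trajectory.** Define

$$
\Lambda_k(s)=\mathbb E_\mu\Big[\sum_h\mathcal L_k(s_h)\,\Big|\,s_0=s\Big].
$$

Initially, $\Lambda_0\le(1+4\eta_0)I\le7I/6$.

The function $\phi_k$ is convex and vanishes at zero. By (5), $\phi_k(u_k(s,a))\le P(\phi_k\circ u_k)(s,a)$ for $\nu$-almost every $a$. Substitute this in (8) and sum along a trajectory of $\mu$. The bracket telescopes, and its boundary term vanishes by (A1). Therefore

$$
\lambda\Lambda_{k+1}(s)\le\Lambda_k(s)-\eta_k\phi_k(u_k(s))\le\Lambda_k(s)-\eta_ku_k(s).
$$

The same inequality holds at all earlier indices, so $\sum_{j\le k}\lambda^j\eta_ju_j(s)\le7I/6$. Since the gaps are nonincreasing, $t_{k+1}E_{k+1}\le2I$. It follows that

$$
\eta_{k+1}E_{k+1}\le\eta_0+\alpha t_{k+1}E_{k+1}\le3\alpha I=\theta,
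$$

which completes the induction.

Finally, $\log(1+\alpha)\ge24\alpha/25$ because $\alpha\le1/24$. Hence

$$
E_K\le\frac{\theta}{\eta_K}=3(1+\alpha)^{-K}\le3\exp\Big(-\frac1{25}\sqrt{K/I}\Big).\qquad∎
$$

## Appendix C. Proofs of the Lower Bounds

We build a chain backward from its final state. The quantity we track is the error accumulated as a function of the total step size. One lemma shows how to increase it while adding almost nothing to the divergence, and the theorems follow by repeating that step.

### C.1 Chains and Their Error Profiles

Write $\sigma(x)=1/(1+e^{-x})$ and $\operatorname{sp}(x)=\log(1+e^x)$, so that $\operatorname{sp}'=\sigma$.

**Definition C.1 (Chains).** A *chain* is a finite list of states, each with two actions. *Continue* moves to the next state without reward, except at the last state, where it ends the episode with reward one. *Exit* ends the episode with reward $1-g$, where the *gap* $g\in(0,1]$ depends on the state.

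The optimal policy $\mu$ always continues and has value one. If $\pi_0$ exits from a state with probability $\sigma(\ell)$, that state has *cost* $\operatorname{sp}(\ell)$. The total cost of the chain equals $\sup_sI_\mu(s)$. Episodes start at the first state.

Fix a schedule of length $K$, and call $t_0=0<t_1<\dots<t_K$ the *grid points*. Let $\underline t$ be the last grid point not exceeding $t$. Let $u_k$ be the error of $\pi_k$ at the first state, and put $u(t)=u_k$ when $\underline t=t_k$. The *profile* of the chain is

$$
U(t)=\int_0^tu(x)\,dx\qquad(t\ge0).
$$

The function $u$ is nonincreasing, and $U(t)\le t$.

Now add a new first state with gap $g$ and initial log-odds $\ell(0)$. The updates at the old states are unchanged. Under $\pi_k$, the value of exiting at the new state exceeds that of continuing by $u_k-g$. The exit probability after $k$ updates is therefore $\sigma(\ell(t_k))$, where

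$$
\ell(t)=\ell(0)+U(t)-gt .
$$

The error $u^+$ at the new state satisfies

$$
u^+(t)-g=\big(1-\sigma(\ell(\underline t))\big)\,\big(u(t)-g\big). \tag{9}
$$

Integrating gives

$$
U^+(t)=U(t)-\operatorname{sp}(\ell(t))+\operatorname{sp}(\ell(0))+R(t), \tag{10}
$$

where

$$
R(t)=\int_0^t\big[\sigma(\ell(x))-\sigma(\ell(\underline x))\big]\,\ell'(x)\,dx .
$$

The integrand is nonnegative, because $\ell$ is affine on $[\underline x,x]$. The term $R$ is the discretization error, and it would vanish for the continuous flow.

### C.2 Amplification

**Lemma C.2.** *Suppose a chain satisfies $U(T)\ge D$. Let $0<\beta\le1/2$ and $\beta D\ge16$. One can add finitely many states, of total cost at most $e^{-\beta D/4}$, so that the new profile $\widetilde U$ has the following properties.*

*(a) If $\beta=1/2$ and $[T/16,4T]$ contains $n$ grid points, then*

$$
\widetilde U(4T)\ge D+10^{-5}\frac{D^2}{D+n}.
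$$

*(b) If $[0,4T)$ contains at most $\bar n$ grid points and*

$$
\beta D\ge16\,\bar n\log(1+4D/\bar n)+16,
$$

*then $\widetilde U(4T)\ge4(1-\beta)D$.*

*Proof.* Put $g=(1-\beta)D/T\in(0,1]$ and $M=\lfloor\beta D/2\rfloor$. Let $U_i$ be the profile after $i$ additions. While $i<M$ and $U_i(4T)<4gT$, add a state with gap $g$ and initial log-odds $-F_i$, where

$$
F_i=\max_{0\le t\le4T}\big[U_i(t)-gt\big].
$$

Its log-odds $\ell_i$ are nonpositive on $[0,4T]$. By (10), $U_{i+1}(T)\ge U_i(T)-\log2$. Hence

$$
F_i\ge\beta D-i\log2\ge\beta D/2\ge8 .
$$

The total added cost is at most $Me^{-\beta D/2}\le e^{-\beta D/4}$.

If the procedure stops before $M$ additions, then $\widetilde U(4T)\ge4(1-\beta)D\ge2D$, and both conclusions hold. Suppose from now on that all $M$ states are added.

By (9), the sign of $U_i'(t)-g$ does not depend on $i$. All the functions $U_i(t)-gt$ therefore increase up to a common grid point $t^*<4T$ and are nonincreasing afterward. For $0\le i\le M$ and $t\in[t^*,4T]$, define

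$$
y_i(t)=\int_{t^*}^t\big(g-U_i'(x)\big)\,dx .
$$

Each $y_i$ is nondecreasing and starts at zero, and $y_0(t)\le gt$. For $i<M$ we have $y_i=-\ell_i$ and $y_i(4T)>F_i\ge8$. Equation (9) becomes

$$
y_{i+1}'(t)=\sigma\big(y_i(\underline t)\big)\,y_i'(t). \tag{11}
$$

Since $\sigma(1)<3/4$, it follows that

$$
y_{i+1}(t)\le y_i(t)-\tfrac14\min\{y_i(t),1\}. \tag{12}
$$

**Part (a).** Since $\ell_i(4T)<\ell_i(0)$, equation (10) gives

$$
U_{i+1}(4T)-U_i(4T)\ge\int_{t^*}^{4T}\big[\sigma(y_i(t))-\sigma(y_i(\underline t))\big]\,y_i'(t)\,dt .
$$

Let $n_i$ count the grid points in $[t^*,4T]$ at which $y_i\in[1,2]$. The values at these points cut $[1,2]$ into at most $n_i+1$ intervals. Since $\sigma'\ge1/10$ on $[1,2]$, an interval of length $z$ contributes at least $z^2/20$ to the integral. By Cauchy–Schwarz,

$$
U_{i+1}(4T)-U_i(4T)\ge\frac1{20(n_i+1)}. \tag{13}
$$

Consider the indices with $D/8\le i<M=\lfloor D/4\rfloor$. As $D\ge32$, their number $L$ satisfies $D/16\le L\le D$.

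If a grid point $t$ is counted for such an index, then (12) gives $gt\ge y_0(t)\ge i/4\ge D/32$. Since $g=D/(2T)$, this means $t\ge T/16$. Inequality (12) also shows that each grid point is counted for at most five indices. Thus $\sum n_i\le5n$ over these indices.

Summing (13) and applying Cauchy–Schwarz again, we obtain

$$
\widetilde U(4T)-D\ge\frac{L^2}{20(5n+L)}\ge\frac{D^2}{25600\,(n+D)} .
$$

**Part (b).** The grid divides $[t^*,4T]$ into at most $\bar n$ intervals. Let $z_{i,1},z_{i,2},\dots$ be the increments of $y_i$ on them, and put

$$
\Pi_i=\sum_j\log(1+z_{i,j}).
$$

Since $y_0(4T)\le4D$, concavity gives $\Pi_0\le\bar n\log(1+4D/\bar n)$.

By (11), no increment grows when $i$ increases. On an interval that starts with $y_i\le1$, the increment shrinks to at most $3/4$ of its size. For $i<M$, the increments on these intervals sum to at least one. Summing over them,

$$
\Pi_i-\Pi_{i+1}\ge\frac14\sum_j\frac{z_{i,j}}{1+z_{i,j}}\ge\frac14\cdot\frac{\sum_jz_{i,j}}{1+\sum_jz_{i,j}}\ge\frac18 .
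$$

Hence $M\le8\bar n\log(1+4D/\bar n)$, which contradicts the hypothesis of (b). Under that hypothesis, the procedure must therefore stop early. ∎

### C.3 Arbitrary Schedules

**Proof of Theorem 4.3.** We prove (i) first. Start with a single state of gap one and initial log-odds $I/2$. Its cost is at most $I/2+1$. Its error is $u_k=\sigma(I/2-t_k)$, so $U(T_0)\ge D_0$ for

$$
T_0=I/2,\qquad D_0=I/4 .
$$

We take $I_0\ge128$, so that $D_0\ge32$. Fix an absolute constant $B\ge64$ such that $\sqrt x\ge16\log(1+4x)+16$ for all $x\ge B$.

**i) First phase.** Apply Lemma C.2(a) repeatedly, with

$$
T_j=4^jT_0,\qquad D_{j+1}=D_j+10^{-5}\frac{D_j^2}{D_j+n_j}.
$$

Here $n_j$ counts the grid points in $[T_j/16,4T_j]$. Stop at the first index $j^*$ with $D_{j^*}\ge B(K+1)$. Each positive grid point lies in at most four of these intervals, so $\sum_jn_j\le4K$.

Suppose that $L$ consecutive indices have $D_j\in[X,2X)$. Their total increase is at most $3X$, since $D_{j+1}\le2D_j$. By Cauchy–Schwarz,

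$$
3X\ge10^{-5}X^2\sum_j\frac1{X+n_j}\ge10^{-5}\frac{X^2L^2}{LX+4K}.
$$

Thus $L=O(1+\sqrt{K/X})$. Summing over $X=2^iD_0<B(K+1)$ gives

$$
j^*=O\big(1+\log(K/I)+\sqrt{K/I}\big)=O\big(\sqrt{K/I}\big). \tag{14}
$$

The added cost is at most $j^*e^{-I/32}$. Since $K\le e^{I/32}$, this is $O(e^{-I/64})$, which is at most one when $I_0$ is large enough. At the end of the phase, $D_{j^*}/T_{j^*}\ge4^{-j^*}/2$.

**ii) Second phase.** Apply Lemma C.2(b) repeatedly, with $\bar n=K+1$ and $\beta=\sqrt{(K+1)/D}$ for the current $D$. The choice of $B$ ensures the hypotheses. Each application replaces $(T,D)$ by $(4T,\,4(1-\beta)D)$, so $D$ at least doubles.

The values of $\beta$ therefore sum to at most $B^{-1/2}/(1-2^{-1/2})\le1/2$. The added costs sum to at most $\sum_{i\ge0}\exp(-\sqrt{B2^i}/4)\le1$. Throughout the phase,

$$
U(T)/T\ge\zeta,\qquad\text{where }\zeta=4^{-j^*-1}.
$$

Stop when $T\ge2t_K/\zeta$. Then

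$$
\zeta T\le U(T)\le t_K+u_KT,
$$

so $u_K\ge\zeta/2$. By (14), this is at least $\exp(-c\sqrt{K/I})$ for an absolute constant $c$. The total cost is at most $I/2+3<I$, which proves (i).

For (ii), enlarge $I_0$ so that $x\le e^{x/32}$ for all $x\ge I_0$. Apply (i) with divergence budget $K$. This gives a chain of cost at most $K$ with $u_K\ge e^{-c}$. Start in this chain with probability $I/K$. Otherwise, start in a state that ends the episode without reward and at which $\mu=\pi_0$. ∎

### C.4 Small Constant Coefficients

**Proof of Theorem 4.4.** Let $\eta=1/C$ be large. Put

$$
\beta=\frac{512\log\eta}{\eta}\le\frac12,\qquad j^*=\Big\lfloor\frac1{2\beta}\Big\rfloor,\qquad K=4^{j^*}.
$$

Start with a single state of gap one and initial log-odds zero. Its cost is $\log2$, and $U(\eta)=\eta/2$.

For $0\le j<j^*$, apply Lemma C.2(b) with

$$
T=4^j\eta,\qquad D=\tfrac12(1-\beta)^jT\in[T/4,\,T/2],\qquad\bar n=4^{j+1}.
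$$

Its hypothesis holds because

$$
16\bar n\log(1+4D/\bar n)+16\le128\cdot4^j\log\eta\le\beta D .
$$

The added costs total at most $\sum_j\eta^{-32\cdot4^j}\le1-\log2$. The final chain therefore has cost at most one, and it satisfies $U(K\eta)\ge K\eta/4$.

Thus the average of $u_0,\dots,u_{K-1}$ is at least $1/4$. These errors are nonincreasing and at most one, so $u_k\ge1/8$ for all $k\le K/8$. For large $\eta$, we have $K/8\ge\exp(c'\eta/\log\eta)$ with an absolute constant $c'>0$. ∎

**Remark C.3.** For a fixed finite chain and a fixed schedule, the errors depend continuously on the gaps, the initial log-odds and a discount factor. This has two consequences.

First, Theorems 4.3 and 4.4 hold for discounted MDPs with $\gamma$ sufficiently close to one, with the error bounds halved. All gaps are positive, so always continuing remains optimal. Discounting can only reduce $I_\mu$.

Second, consider the disjoint union of all chains with rational gaps, rational initial log-odds and cost at most $I$. This is a single countable MDP satisfying (A1), (A2) and $\sup_sI_\mu(s)\le I$. Whatever state-independent coefficients are used, update (1) acts on each chain separately. The chain constructed for the realized coefficients has cost strictly below $I$, so it is a limit of chains in this union. Hence, in the range of Theorem 4.3(i),

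$$
\sup_s\big[V_\mu(s)-V_K(s)\big]\ge\exp\big(-c\sqrt{K/I}\big),
$$

even when the coefficients are chosen adaptively and with full knowledge of the MDP.
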